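\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\MSD}{MSD}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\tmin}{t_{\min}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\aD}{(\alpha,D)}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\title{The Limits of Measurement Error Correction\\ in Particle Tracking Microrheology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
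\maketitle

\begin{abstract}
Particle tracking experiments characterize soft materials through a power law $2Dt^\alpha$ in the mean squared displacement (MSD). Both the range of this law and the instrumental noise that distorts it are customarily described through the MSD alone. Existing optimality theory, however, requires a parametric model or a condition on the spectral density. We determine, up to constant factors, the minimax risk for $\alpha$ and $D$ from $M$ Gaussian trajectories of length $N$ when the only assumption is a tolerance on the MSD at short and long timescales. For one trajectory and a relative MSD error of order $t^{-\beta}$, the optimal rate for $\alpha$ is $N^{-\beta/(1+2\max\{\alpha,\beta\})}$. When $\beta<\alpha$ this is polynomially slower than the classical semiparametric rate, and the loss already occurs within the moving-average noise filters of Ling et al. The lower bound uses discrepancy theory to imitate the MSD of fractional Brownian motion with a small number of sinusoids. We also give an explicit estimator that attains the new rate without knowledge of $\alpha$, $\beta$, or the timescale of the noise.
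\end{abstract}

\section{Introduction}

Passive microrheology deduces the mechanical properties of a soft material from the thermal motion of embedded tracer particles \citep{mason97}. For one coordinate $X(t)$ of a particle's position, the central quantity is the mean squared displacement, $\MSD_X(t)=E[(X(t)-X(0))^2]$. In mucus, cytoplasm and many other biomaterials it is close to a power law,
\begin{equation}\label{eq:subdiff}
  \MSD_X(t)\approx 2Dt^\alpha,\qquad \tmin<t<\tmax .
\end{equation}
The parameters $\aD$ summarize the viscoelasticity of the medium and serve, for example, as markers of airway disease \citep{hill14}.

What the microscope records is a distorted trajectory $Y$. \citet{savin05} model the distortion as static localization error combined with motion blur. \citet{ling19} found that real instruments produce errors outside this model, and adopted a definition that makes no reference to mechanism. They call the noise \emph{high-frequency} if
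\begin{equation}\label{eq:hf}
  \lim_{t\to\infty}\frac{\MSD_Y(t)}{\MSD_X(t)}=1 .
\end{equation}
They represent such noise by ARMA filters, estimate $\aD$ by maximum likelihood, and close by asking how to choose the error model that gives the most accurate estimate.

Behind this lies a more basic question. Statements \eqref{eq:subdiff} and \eqref{eq:hf} concern the MSD and nothing else. How accurately can any method recover $\aD$ on that basis? Suppose that the relative error of the MSD is of order $t^{-\beta}$. The theory of long-memory time series suggests the rate $N^{-\beta/(2\beta+1)}$ for a trajectory of length $N$ \citep{giraitis97}.

We show that this suggestion is incorrect whenever $\beta<\alpha$, that is, whenever the absolute error of the MSD may grow with the lag. The optimal rate for $\alpha$ is
\begin{equation}\label{eq:headline}
  N^{-\beta/(2\alpha+1)}\quad\text{if }\beta<\alpha,
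  \qquad\qquad
  N^{-\beta/(2\beta+1)}\quad\text{if }\beta\ge\alpha .
\end{equation}
For ordinary diffusion with $\beta=1/2$, for instance, it is $N^{-1/6}$ and not $N^{-1/4}$. The reason is that the MSD controls the bias of an estimator but says much less about the amount of information in the data. A process can follow the power law closely while hiding a change of $\aD$ in a few random sinusoids. Formula \eqref{eq:headline} is a special case of our main theorem, which gives matching upper and lower bounds for both $\alpha$ and $D$, for any number of particles, and for departures from the power law at both ends of \eqref{eq:subdiff}.

The article proceeds as follows. Section~\ref{sec:existing} reviews what is known under other assumptions. Section~\ref{sec:main} states the minimax rates, draws their consequences for experimental design, and identifies the noise responsible for the slow rate. Section~\ref{sec:adapt} presents a data-driven estimator, and Section~\ref{sec:disc} discusses limitations. The proofs are given in the appendices.

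\section{Existing Convergence Rates}\label{sec:existing}

\subsection{Spectral and Parametric Assumptions}

Suppose that the increments of $Y$ are Gaussian with spectral density
\begin{equation}\label{eq:spectral}
  f(\omega)=c\,|\omega|^{1-\alpha}\{1+O(|\omega|^\beta)\},\qquad \omega\to0 .
\end{equation}
\citet{giraitis97} proved that the minimax rate for $\alpha$ is then $N^{-\beta/(2\beta+1)}$. \citet{giraitis00} adapted to unknown $\beta$ at a logarithmic cost, and \citet{soulier10} treated slowly varying remainders. For fractional Brownian motion (fBM) observed with additive white noise, optimal rates were obtained by \citet{gloter07} and \citet{szymanski22}.

When $\beta<\alpha$, condition \eqref{eq:spectral} implies a relative MSD error of order $t^{-\beta}$. The converse fails, so these results do not cover noise that is specified through its MSD.

\subsection{Estimators Based on the MSD}

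In practice $\alpha$ is usually the slope of a log-log regression of the empirical MSD \citep{qian91}. \citet{didier17} derived limit distributions for the empirical MSD under spectral conditions, and \citet{lanoiselee18} studied the choice of lags for noisy fBM. Higher-order differences were introduced into such estimators by \citet{istas97} and \citet{kent97}, who control their variance through conditions on derivatives of the MSD. Our fixed-lag estimator is of their type, but we make no such assumption.

The closest work in spirit is that of \citet{muller07}. He showed that consistent estimators of a long-run variance are fragile under perturbations which barely change the covariance of the partial sums. We are not aware of earlier minimax rates under an assumption on the MSD alone.

\subsection{ARMA Noise Filters}

\citet{ling19} model the recorded positions as
\begin{equation}\label{eq:arma}
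  Y_n=\sum_{i=1}^p\theta_iY_{n-i}+\sum_{j=0}^q\rho_jX_{n-j},
  \qquad \sum_{i=1}^p\theta_i+\sum_{j=0}^q\rho_j=1,
\end{equation}
where the constraint ensures \eqref{eq:hf}. They prove that these filters approximate the MSD of any high-frequency noise for which the ratio of observed to true spectral densities is continuous. Unlike additive noise, a filter can remove power from the signal at some frequencies and concentrate it at others. We shall see that this freedom changes the optimal rate.

\section{Minimax Rates}\label{sec:main}

Time is measured in frames. We observe $M$ independent copies of the displacements $Y_n-Y_0$, $1\le n\le N$, of a Gaussian process with stationary increments and an unknown linear drift. Independent coordinates of one particle count as separate copies. We write $\MSD_Y(t)=\var(Y_t-Y_0)$ for the drift-subtracted MSD.

Fix $\beta,\gamma>0$, and let $\tmin\in[0,\infty)$ and $\tmax\in(0,\infty]$. For $0<\alpha<2$ and $D>0$, let $\cC\aD$ be the class of all such processes satisfying
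\begin{equation}\label{eq:class}
  \left|\frac{\MSD_Y(t)}{2Dt^\alpha}-1\right|\le b(t)
  :=\Big(\frac{\tmin}{t}\Big)^{\beta}+\Big(\frac{t}{\tmax}\Big)^{\gamma},
  \qquad t=1,2,\ldots
\end{equation}
This is a quantitative form of \eqref{eq:subdiff}, and of \eqref{eq:hf} when $\tmax=\infty$. Nothing else is assumed about the noise or its dependence on the signal.

Our estimator uses second differences, which remove the drift. For an integer lag $m\le N/4$, put $n=N-2m+1$ and
\begin{equation}\label{eq:Q}
  Z^{(i)}_t=Y^{(i)}_{t+2m}-2Y^{(i)}_{t+m}+Y^{(i)}_t,\qquad
  Q(m)=\frac1{Mn}\sum_{i=1}^M\sum_{t=0}^{n-1}\big(Z_t^{(i)}\big)^2 ,
\end{equation}
so that $E[Q(m)]=4\MSD_Y(m)-\MSD_Y(2m)$. For $m\le N/8$, define
\begin{equation}\label{eq:est}
  \hat\alpha(m)=\log_2\frac{Q(2m)}{Q(m)},\qquad
  \hat D(m)=\frac{Q(m)}{2\,(4-2^{\hat\alpha(m)})\,m^{\hat\alpha(m)}},
\end{equation}
with $\hat D(m)=1$ if $\hat\alpha(m)\ge2$. When $\alpha$ is known, it replaces $\hat\alpha(m)$ in $\hat D(m)$.

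The difficulty of the problem is governed by the exponents
\[
  \beta_1=\frac{\beta}{1+2\max\{\alpha-\beta,0\}},\qquad
  \gamma_1=\frac{\gamma}{1+2(\alpha+\gamma)},
\]
through the quantities
\begin{equation}\label{eq:rate}
  \sigma(m)=\frac1{\sqrt M}\left\{\Big(\frac{\tmin}{m}\Big)^{\beta_1}
   +\Big(\frac{m}{\tmax}\Big)^{\gamma_1}+\Big(\frac mN\Big)^{1/2}\right\},
  \qquad
  \eps=\min_{1\le m\le N}\{b(m)+\sigma(m)\}.
\end{equation}
Let $m_\star$ be a real number attaining this minimum. The classical tradeoff between bias and variance contains only the last term of $\sigma(m)$.

Since $\eps$ depends on $\alpha$, we consider the local minimax risks
\[
  \cR_\alpha=\inf_{\hat\alpha}\sup E\big[\min\{1,|\hat\alpha-\alpha'|\}\big],\qquad
  \cR_D=\inf_{\hat D}\sup E\big[\min\{1,|\log(\hat D/D)|\}\big].
\]
The infima are over all estimators. The suprema are over $\alpha'\in[\alpha,\alpha+1/\log N]$, $D>0$ and $Y\in\cC(\alpha',D)$. Let $\cR_{D\mid\alpha}$ be defined like $\cR_D$, but with $\alpha'=\alpha$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $(\alpha,\beta,\gamma)$.

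\begin{theorem}\label{thm:main}
There is $N_0=N_0(\alpha,\beta,\gamma)$ such that, for all $N\ge N_0$ and all $M,\tmin,\tmax$ with $\eps\le1/\log N$,
\[
  \cR_\alpha\asymp\eps,\qquad
  \cR_D\asymp\eps\,(1+\log m_\star),\qquad
  \cR_{D\mid\alpha}\asymp\eps .
\]
All three rates are attained by \eqref{eq:est} with $m=\lceil m_\star/16\rceil$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and use \eqref{eq:class} only for $t\le N$. The lower bounds are proved in Appendix~\ref{app:lower}, with continuous-time processes that satisfy \eqref{eq:class} for every real $t>0$. The condition $\eps\le1/\log N$ holds in every regime with a polynomial rate.

\subsection{High-Frequency Noise}

Let $\tmax=\infty$ and $1\le\tmin\le N$. Write $T=N/\tmin$ for the duration of the experiment relative to the timescale of the noise, and set
\begin{equation}\label{eq:e12}
  \eps_1=(MT)^{-\beta/(2\beta+1)}+T^{-\beta},\qquad
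  \eps_2=M^{-1/2}\,T^{-\beta/(2\alpha+1)} .
\end{equation}

\begin{corollary}\label{cor:hf}
In this setting $\eps\asymp\eps_1+\eps_2$. Under the conditions of Theorem~\ref{thm:main},
\[
  \cR_\alpha\asymp\cR_{D\mid\alpha}\asymp\eps_1+\eps_2,\qquad
  \cR_D\asymp(\eps_1+\eps_2)\log N .
\]
\end{corollary}

Taking $M=\tmin=1$ gives \eqref{eq:headline}. Static error and motion blur change the MSD by a bounded amount, so they correspond to the transition point $\beta=\alpha$.

For $\beta<\alpha$ there are three regimes, displayed in Table~\ref{tab:regimes}. With few particles, it is better to add particles than to lengthen the recording. With more of them, only the total number of observations matters. Eventually further particles bring no improvement. For $\beta\ge\alpha$ the first regime is absent.

\begin{table}[ht]
\centering
\caption{Order of the minimax risk for $\alpha$ and of the optimal lag, when $\beta<\alpha$.}\label{tab:regimes}
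\begin{tabular}{@{}lll@{}}
\toprule
Number of particles & $\cR_\alpha$ & $m_\star/\tmin$\\
\midrule
$M\le T^{4\beta(\alpha-\beta)/(2\alpha+1)}$ & $M^{-1/2}T^{-\beta/(2\alpha+1)}$ & $T^{1-2\beta/(2\alpha+1)}$\\
$T^{4\beta(\alpha-\beta)/(2\alpha+1)}\le M\le T^{2\beta}$ & $(MT)^{-\beta/(2\beta+1)}$ & $(MT)^{1/(2\beta+1)}$\\
$M\ge T^{2\beta}$ & $T^{-\beta}$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

In a viscous fluid $\alpha=1$ is known, and $2D$ is the long-run variance of the increments. For $\beta<1$ and one trajectory, its minimax rate is $N^{-\beta/3}$. This quantifies the kind of fragility described by \citet{muller07}.

\subsection{Transient Subdiffusion}

When the power law holds only on a finite window, as it does for generalized Langevin models \citep{mckinley09}, the MSD follows it at best to the relative accuracy
\[
  b_{\min}=\min_{t>0}b(t)\asymp(\tmin/\tmax)^{\beta\gamma/(\beta+\gamma)} .
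\]

\begin{corollary}\label{cor:window}
Let $\beta<\alpha$, $M=1$ and $1\le\tmin\le\tmax\le N$. Then $\eps\asymp b_{\min}^{1/(2\alpha+1)}$.
\end{corollary}

An unlimited number of particles would give $\eps\asymp b_{\min}$. Within the range of Theorem~\ref{thm:main}, a single particle gives only the $(2\alpha+1)$th root of this accuracy, and recording beyond $\tmax$ does not improve its order. Both corollaries are proved in Appendix~\ref{app:cor}.

Theorem~\ref{thm:main} also covers the fractal index of a curve sampled on a fine grid \citep{gneiting12}, which is the case $\tmin=0$, $\tmax=N$, $M=1$. The rate there is $N^{-\gamma/(2\alpha+2\gamma+1)}$.

\subsection{The Least Favorable Noise}\label{sec:lf}

The new exponents have a simple origin. The octave of frequencies near $1/m$ contributes about $m^\alpha$ to the MSD at lags beyond $m$. In $N$ observations of fBM, this octave has about $N/m$ degrees of freedom.

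We show that it can be replaced by $O(J)$ sinusoids with almost no effect on the MSD at lags well below $K=mJ$, and with an error of order $m^\alpha J^{-1/2}$ around lag $K$. The tolerance \eqref{eq:class} allows this as soon as $m^\alpha J^{-1/2}\lesssim K^\alpha b(K)$. Solving for $J$ gives
\[
  J\asymp(m/\tmin)^{2\beta_1}\quad(\text{if }\beta<\alpha),
  \qquad\text{or}\qquad J\asymp(\tmax/m)^{2\gamma_1}.
\]
Each sinusoid has just two random coefficients, however long it is observed. A relative change of order $J^{-1/2}$ in the power of the octave therefore goes undetected. Placing the sinusoids at random would lose a logarithmic factor, which we avoid by the partial coloring method of discrepancy theory.

Exact sinusoids are not essential. The next result, proved in Appendix~\ref{app:ma}, shows that the filters \eqref{eq:arma} are already as hard as the whole class.

\begin{theorem}\label{thm:ma}
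Let $\tmax=\infty$, $\tmin\ge1$ and $\beta<\alpha$. The lower bounds of Theorem~\ref{thm:main} remain valid when the suprema are restricted to those $Y\in\cC(\alpha',D)$ of the form
\[
  Y_n=\sum_{j=0}^q\rho_jX_{n-j},\qquad\sum_{j=0}^q\rho_j=1,
\]
where $X$ is an fBM with MSD $2Dt^{\alpha'}$ and the filter is invertible, of arbitrary finite order $q$.
\end{theorem}

Thus no rule for selecting and fitting a filter can improve on Corollary~\ref{cor:hf} uniformly. The term $\eps_2$ does disappear under either of two assumptions that go beyond the MSD.

\begin{proposition}\label{prop:benign}
In the setting of Corollary~\ref{cor:hf}, let $Y\in\cC\aD$ and let $X$ be an fBM with MSD $2Dt^\alpha$. Suppose that either
\begin{enumerate}
\item[(i)] $Y$ is the sum of $X$ and an independent Gaussian process with stationary increments, or
\item[(ii)] the increments of $Y$ have a spectral density at most $G$ times that of the increments of $X$.
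\end{enumerate}
Then, for a lag $m$ depending only on $M,N,\tmin,\beta$, we have $E[\min\{1,|\hat\alpha(m)-\alpha|\}]\lesssim\eps_1$. In case (ii) the constant also depends on $G$.
\end{proposition}

The proof is in Appendix~\ref{app:benign}. The slow rate is therefore the price of allowing noise that interacts with the signal and has sharp resonances.

\section{Data-Driven Choice of Lag}\label{sec:adapt}

The optimal lag depends on $\alpha$, $\beta$ and $\tmin$, which are rarely known. For high-frequency noise we select it by the method of \citet{lepski91}, supplemented with a check on the variance. With the notation of \eqref{eq:Q}, let
\[
  \hat\Gamma_i(k)=\frac1n\sum_{t=0}^{n-1-|k|}Z^{(i)}_tZ^{(i)}_{t+|k|},\qquad
  \hat S(m)^2=\frac1{M^2n}\sum_{i=1}^M\sum_{|k|<n}\hat\Gamma_i(k)^2 .
\]
We will see that $E[\hat S(m)^2]$ has the order of $\var Q(m)$ for every Gaussian process with stationary increments, even a nonergodic one. Define
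\[
  \hat v(m)=\max\left\{\frac{\hat S(m)}{Q(m)},\frac{\hat S(2m)}{Q(2m)}\right\},\qquad
  s(m)=\Big(\frac{m}{MN}\Big)^{1/2},\qquad \lambda_k=A\log(e+k),
\]
where $A$ is a constant. Let $\cG$ be the set of $m\in\{1,2,4,\ldots\}$ with $m\le N/8$ and $s(m)\le(\log N)^{-1/2}$. A lag $m\in\cG$ is \emph{accepted} if, for every $k\ge0$ with $2^km\in\cG$, the statistics below are defined and
\begin{equation}\label{eq:accept}
  \hat v(2^km)\le\lambda_k\,s(2^km),\qquad
  |\hat\alpha(m)-\hat\alpha(2^km)|\le\lambda_k\,s(2^km).
\end{equation}
Let $\hat m$ be the smallest accepted lag, or $\max\cG$ if there is none.

\begin{theorem}\label{thm:adapt}
Let $\alpha_+<2$, $\eta\in(0,1)$, and let $A\ge A_0(\alpha_+,\eta)$ be sufficiently large. For every $\alpha\le\alpha_+$ and $\beta>0$ there are constants $C$ and $N_0$, depending also on $A$, $\alpha_+$ and $\eta$, such that the following holds. If $N\ge N_0$, $\tmax=\infty$, $\tmin\ge1$ and $\eps\le1/\log N$, then for every $Y\in\cC\aD$, with probability at least $1-\eta$,
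\[
  |\hat\alpha(\hat m)-\alpha|+\frac{|\log(\hat D(\hat m)/D)|}{\log N}
  \le C\,(\eps_2+\eps_1\log\log N).
\]
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. One estimator is thus within a factor $\log\log N$ of the minimax rate for all $\beta$ and $\tmin$. For a single trajectory and $\beta<\alpha$ we have $\eps_1\log\log N\lesssim\eps_2$, so the new rate is attained with no loss at all. This is possible because excess variance, unlike bias, can be detected from the data at the lag where it occurs.

\section{Discussion}\label{sec:disc}

We have determined how accurately $\aD$ can be recovered when subdiffusion and measurement error are specified through the MSD. The answer is worse than spectral theory predicts, and it is achieved by a two-lag estimator. This answers the model selection question of \citet{ling19} in the worst-case sense. Over high-frequency noise with a given tolerance, no choice of filter improves on the rate of Theorem~\ref{thm:main}, and Theorem~\ref{thm:adapt} comes within a factor $\log\log N$ of that rate without fitting one.

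These conclusions do not conflict with the good performance of low-order filters on real data. The order in Theorem~\ref{thm:ma} is unrestricted, and a correct low-order model carries information that the MSD does not. Our results show that any uniform gain in rate must come from information of this kind. Proposition~\ref{prop:benign} gives two examples.

Several questions remain. We have not optimized the constants or studied the estimator numerically. We have not proved that the factor $\log\log N$ multiplying $\eps_1$ is necessary, and Theorem~\ref{thm:adapt} does not cover finite $\tmax$. Finally, the lower bounds apply to any larger class of processes, but the upper bounds use Gaussianity to control fourth moments.

\appendix

\section{Calculations for the Fixed-Lag Estimator}

\subsection{Moments of $Q(m)$}

Let $\Gamma(k)=\cov(Z_t,Z_{t+k})$ for one trajectory. Since $Z_t$ is centered Gaussian, $\cov(Z_s^2,Z_t^2)=2\Gamma(s-t)^2$. For an integer $1\le K'\le n$, split the time indices into at most $2n/K'$ blocks of length at most $K'$. The sum of $Z_t^2$ over a block has variance at most $2K'\sum_{|k|<K'}\Gamma(k)^2$. Minkowski's inequality therefore gives
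\begin{equation}\label{eq:block}
  \var Q(m)\le\frac{8}{MK'}\sum_{|k|<K'}\Gamma(k)^2 .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $\alpha\le\alpha_+<2$ and $\bar Q(m)=2D(4-2^\alpha)m^\alpha$. There are constants $c,C$ depending only on $\alpha_+$ and $\gamma$, and only on $\alpha_+$ if $\tmax=\infty$, with the following property. If $Y\in\cC\aD$, $m\le N/4$, $b(m)\le c$ and $K\in[m,N]$, then
\begin{align}
  |E[Q(m)]/\bar Q(m)-1|&\le Cb(m),\label{eq:bias}\\
  \sd(Q(m))/\bar Q(m)&\le CM^{-1/2}\big\{(m/K)^{1/2}+b(m)+(K/m)^\alpha b(K)\big\}.\label{eq:sd}
\end{align}
For a suitable $K$, the right side of \eqref{eq:sd} is at most $C\sigma(m)$.
\end{lemma}

\begin{proof}
With $(a_{-2},\ldots,a_2)=(1,-4,6,-4,1)$, we have
\[
  \Gamma(k)=-\frac12\sum_{j=-2}^2a_j\MSD_Y(|k+jm|).
\]
Taking $k=0$ gives \eqref{eq:bias}. For $|k|\le3m$ we use $|\Gamma(k)|\le\Gamma(0)\le C\bar Q(m)$.

For $3m<k<K$, the fourth difference of $t^\alpha$ is at most $Cm^\alpha(k/m)^{\alpha-4}$ in absolute value, and the lags involved lie in $[m,2K]$. The function $t^\alpha b(t)$ is a sum of two monotone powers. On $[m,2K]$ it is therefore at most $C\{m^\alpha b(m)+K^\alpha b(K)\}$. Hence
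\[
  |\Gamma(k)|\le C\bar Q(m)\big\{(k/m)^{\alpha-4}+b(m)+(K/m)^\alpha b(K)\big\}.
\]
Now \eqref{eq:sd} follows from \eqref{eq:block} with $K'=\min\{\lfloor K\rfloor,n\}\ge K/2$.

For the last claim, note that $b(m)\le1$ forces $\tmin\le m\le\tmax$. Take $K=mJ$ with
\[
  J=\min\big\{(m/\tmin)^{2\beta_1},\ (\tmax/m)^{2\gamma_1},\ N/m\big\}\ge1 .
\]
Then $M^{-1/2}J^{-1/2}\le\sigma(m)$. Also $M^{-1/2}b(m)\le\sigma(m)$, because $\beta_1\le\beta$ and $\gamma_1\le\gamma$. Finally,
\[
  (K/m)^\alpha b(K)=J^{\alpha-\beta}(\tmin/m)^\beta+J^{\alpha+\gamma}(m/\tmax)^\gamma .
\]
The second term is at most $J^{-1/2}$, since $\gamma=2\gamma_1(\alpha+\gamma+\frac12)$. If $\beta<\alpha$, so is the first, since $\beta=2\beta_1(\alpha-\beta+\frac12)$. If $\beta\ge\alpha$, the first term is at most $b(m)$.
\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}

Let $m=\lceil m_\star/16\rceil$. At both $m$ and $2m$ we have $b+\sigma\lesssim\eps$. For $Y\in\cC(\alpha',D)$, apply Lemma~\ref{lem:moments} with exponent $\alpha'$, but with the $K$ chosen for $\alpha$. Since $(K/m)^{\alpha'}\le e\,(K/m)^\alpha$, the random variable
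\[
  W=\max_{\ell\in\{m,2m\}}\left|\frac{Q(\ell)}{2D(4-2^{\alpha'})\ell^{\alpha'}}-1\right|
\]
satisfies $E[W]\lesssim\eps$. When $W$ is below a small constant, \eqref{eq:est} gives
\[
  |\hat\alpha(m)-\alpha'|\lesssim W,\qquad |\log(\hat D(m)/D)|\lesssim W(1+\log m),
\]
and the factor $1+\log m$ is absent if $\alpha$ is known. Otherwise the losses are at most $1\lesssim W$. Taking expectations completes the proof. \qed

\subsection{Proof of Corollaries~\ref{cor:hf} and~\ref{cor:window}}\label{app:cor}

For $\tmax=\infty$ we have $\sigma=v+s$, where $v(m)=M^{-1/2}(\tmin/m)^{\beta_1}$ and $s(m)=(m/MN)^{1/2}$. Equating decreasing and increasing terms, subject to $1\le m\le N$, gives
\begin{equation}\label{eq:twomin}
  \min(b+s)\asymp\eps_1,\qquad \min(v+s)\asymp M^{-1/2}T^{-\beta_1/(2\beta_1+1)} .
\end{equation}
The functions $b$ and $v$ decrease. Evaluating $b+v+s$ at the larger of the two minimizers shows that $\eps$ is comparable to the sum of these minima.

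If $\beta<\alpha$, then $\beta_1/(2\beta_1+1)=\beta/(2\alpha+1)$, so the second minimum is of order $\eps_2$. If $\beta\ge\alpha$, both it and $\eps_2$ are $\lesssim\eps_1$. Finally,
\[
  (\tmin/m_\star)^\beta\le\eps\lesssim T^{-\beta/(1+2\max\{\alpha,\beta\})}
\]
implies $m_\star\gtrsim N^c$ for some $c>0$. This proves Corollary~\ref{cor:hf}.

In Corollary~\ref{cor:window}, $b\ge1$ outside $[\tmin,\tmax]$. On this interval the first two terms of $\sigma$ dominate $b$ and $(m/N)^{1/2}$. Balancing them gives $\eps\asymp(\tmin/\tmax)^{1/(1/\beta_1+1/\gamma_1)}$, and
\[
  1/\beta_1+1/\gamma_1=(2\alpha+1)(1/\beta+1/\gamma).\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:benign}}\label{app:benign}

Let $\Gamma_X$ be the version of $\Gamma$ for $X$. The proof of Lemma~\ref{lem:moments} shows that $\sum_k\Gamma_X(k)^2\lesssim m\bar Q(m)^2$.

In case (i), $\Gamma-\Gamma_X$ is an autocovariance. It is bounded by its value at zero, which is $O(b(m)\bar Q(m))$ by \eqref{eq:bias}. In case (ii), Parseval's identity gives $\sum_k\Gamma(k)^2\le G^2\sum_k\Gamma_X(k)^2$. In both cases \eqref{eq:block} with $K'=n$ yields $\sd(Q(m))/\bar Q(m)\lesssim s(m)+b(m)$. We conclude as in Appendix~\ref{app:upper}, with $m_\star$ replaced by the minimizer of $b+s$. \qed

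\section{Two Lemmas on Spectral Measures}

For a measure $\mu$ on $(0,\infty)$ with $\int\min\{1,\omega^2\}\,\mu(\mathrm d\omega)<\infty$, let
\[
  V_\mu(t)=\int(1-\cos\omega t)\,\mu(\mathrm d\omega).
\]
This is the MSD of a centered Gaussian process with stationary increments that starts at zero. Sums of measures correspond to sums of independent processes. An atom of mass $w$ at $\omega$ corresponds to $\xi(\cos\omega t-1)+\xi'\sin\omega t$, with $\xi,\xi'$ independent $\mathcal N(0,w/2)$. The power law $t^\alpha$ corresponds to the density
\[
  f_0(\omega)=\tfrac2\pi\,\Gamma_{\!\mathrm E}(1+\alpha)\sin(\pi\alpha/2)\,\omega^{-1-\alpha},
\]
where $\Gamma_{\!\mathrm E}$ is Euler's gamma function. We identify densities with the measures they define.

\subsection{Sparse Approximation of a Frequency Band}

We use the partial coloring lemma of \citet[Theorem 4 of the arXiv version]{lovett15}, which develops the method of \citet{spencer85}:
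\begin{quote}
Let $v_1,v_2,\ldots$ be finitely many vectors in $\mathbb R^n$, and let $c_l\ge0$ satisfy $\sum_l e^{-c_l^2/16}\le n/16$. Then there is $z\in[-1,1]^n$ such that $|\langle z,v_l\rangle|\le c_l\|v_l\|_2$ for all $l$, and $|z_i|=1$ for at least $n/2$ indices.
\end{quote}
Their statement has $|z_i|\ge1-\delta$ for an arbitrary $\delta>0$, and the form above follows by compactness. The idea of sparsifying a measure by repeated partial colorings is also known; see, for example, \citet{reis20}.

For an integer $r\ge1$, let $\psi(y)=y^r$ for $y\le1$ and $\psi(y)=(1+\log y)^{1/2}$ for $y\ge1$.

\begin{lemma}\label{lem:sparse}
Let $\nu$ be a probability measure on $[1,2]$, let $g$ be continuous with $|g|\le1$, and let $J\ge1$ be an integer. There is a probability measure $\nu'$ supported on at most $C_rJ$ points of $[1,2]$ such that, for $h\in\{1,g\}$ and all $t>0$,
\[
  \left|\int h(x)(1-\cos tx)\ud(\nu'-\nu)(x)\right|\le C_r\,J^{-1/2}\,\psi(t/J).
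\]
\end{lemma}

\begin{proof}
Put $L=8J+r$. We follow two families of test functions, each with $h\in\{1,g\}$. The first consists of the $2L$ functions $h(x)x^l$ with $0\le l<L$. The second consists of $h(x)\cos kx$ and $h(x)\sin kx$ for integers $1\le k\le Je^J$. By Carath\'eodory's theorem, some finitely supported probability measure gives all these functions the same integrals as $\nu$. We thin this measure repeatedly.

Suppose that the current measure has $S>128L$ atoms. Its $n=\lceil S/2\rceil$ lightest atoms $x_i$ have weights $w_i\le2/S$. To each test function $F$ associate the vector $(w_iF(x_i))_{i\le n}$. In the second family these vectors have norm at most $2S^{-1/2}$.

Assign the threshold $0$ to the first family. At frequency $k$ of the second, assign $c_k=\{32\max(0,\log(512k/n))\}^{1/2}$. The sum in the partial coloring lemma is then at most
\[
  2L+4\sum_{k\ge1}\min\Big\{1,\Big(\frac{n}{512k}\Big)^2\Big\}\le\frac n{32}+\frac n{64}<\frac n{16}.
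\]
Take the resulting $z$, changing its sign if necessary so that at least $n/4$ coordinates equal $-1$. Replace $w_i$ by $w_i(1+z_i)\ge0$. The number of atoms falls to at most $7S/8$. The integrals of the first family, including the total mass, are unchanged. Those of the second change by at most $2c_kS^{-1/2}$.

Stop when $S\le128L$, and call the result $\nu'$. The successive values of $S$ exceed $J$ and decrease geometrically, so summing the changes gives
\begin{equation}\label{eq:intk}
  \left|\int h(x)e^{ikx}\ud(\nu'-\nu)\right|\le CJ^{-1/2}\{\log(e+|k|/J)\}^{1/2}
\end{equation}
for integers $|k|\le Je^J$. For larger $|k|$, \eqref{eq:intk} follows from the trivial bound $2$.

Suppose that $t\ge J$. Let $\chi$ be smooth, supported in $(0,\pi)$, and equal to $1$ on $[1,2]$. The Fourier coefficients of $\chi(x)e^{itx}$ on $(-\pi,\pi)$ are $O((1+|k-t|)^{-3})$. Summing \eqref{eq:intk} against them, and using $\int h\ud(\nu'-\nu)=0$, proves the claim.

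Suppose that $t\le J$. On $[1,2]$, the function $\cos tx$ differs from its Taylor polynomial of degree $L-1$ by at most
\[
  (2t)^L/L!\le(2et/L)^L\le(e/4)^{8J}(t/J)^r .
\]
The polynomial contributes nothing to the integral, and $(e/4)^{8J}\le CJ^{-1/2}$.
\end{proof}

\subsection{Divergence Between Perturbations of fBM}

For a function $q$ on $(0,\infty)$, let
\[
  \|q\|_N=\Big(N\int_0^\infty q^2\ud\omega\Big)^{1/2}+\sup_{\omega\le1/N}|q(\omega)| .
\]

\begin{lemma}\label{lem:kl}
Let $f_0/2\le w\le f_0$ and $|q|\le1/2$. The Kullback--Leibler divergence between the laws of $(Y_1,\ldots,Y_N)$ under the densities $(1+q)w$ and $w$ is $\lesssim\|q\|_N^2$.
\end{lemma}

\begin{proof}
Extend $w$ and $q$ evenly to $\mathbb R$. Under $w$,
\[
  \cov(Y_s,Y_t)=\tfrac14\int_{\mathbb R}(e^{is\omega}-1)(e^{-it\omega}-1)\,w\ud\omega .
\]
Let $H\subset L^2(w)$ be the span of $e^{ik\omega}-1$ for $1\le k\le N$, with orthonormal basis $e_1,\ldots,e_N$. Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices under $w$ and $(1+q)w$. The eigenvalues $x_k$ of $\Sigma_0^{-1}\Sigma_1-I$ are those of the compression to $H$ of multiplication by $q$. Thus $|x_k|\le1/2$, and the divergence is
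\[
  \frac12\sum_k\{x_k-\log(1+x_k)\}\le\frac12\sum_kx_k^2
  \le\frac12\sum_k\|qe_k\|^2=\frac12\int q^2\mathcal K w\ud\omega,
\]
where $\mathcal K(\omega)=\sum_k|e_k(\omega)|^2=\sup\{|F(\omega)|^2:F\in H,\ \|F\|=1\}$.

For such an $F$, the function $\tilde F(\omega)=F(\omega)/\omega$ is the Fourier transform of a bounded function supported in $[0,N]$. Hence $\tilde F=\tilde F*k_N$, where $k_N(\omega)=Nk(N\omega)$ and $k$ is a fixed Schwartz function whose Fourier transform is $1$ on $[-1,1]$. By the Cauchy--Schwarz inequality,
\[
  |\tilde F(\omega)|^2\le\int|\tilde F(y)|^2|y|^{1-\alpha}\ud y\,
  \int|k_N(\omega-y)|^2|y|^{\alpha-1}\ud y
  \lesssim N^{2-\alpha}(1+N|\omega|)^{\alpha-1}.
\]
It follows that $\mathcal Kw\lesssim N\{N|\omega|/(1+N|\omega|)\}^{1-\alpha}$. This is $O(N)$ for $|\omega|\ge1/N$, and its integral over $|\omega|\le1/N$ is $O(1)$.
\end{proof}

\section{Proofs of the Lower Bounds}

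\subsection{Lower Bounds in Theorem~\ref{thm:main}}\label{app:lower}

We use two small constants, $\theta\in(0,1/2]$ and then $c_1\ll\theta$. The implicit constants below depend on neither. Let $\delta=c_1\eps$, so that $\delta\log N\le c_1$, and consider the power laws
\[
  P_0(t)=t^\alpha,\qquad P_1(t)=e^{\delta_0}\,t^\alpha(t/m_\star)^{\delta_1},
  \qquad(\delta_0,\delta_1)\in\{(\delta,0),(0,\delta)\}.
\]
Their spectral densities $f_0$ and $f_1$ satisfy $f_1(\omega)\asymp f_0(\omega)(m_\star\omega)^{-\delta_1}$. We construct measures $\mu_0,\mu_1$ whose MSDs are within the tolerance of $P_0,P_1$, and whose sampling distributions are close.

\paragraph{Step 1: Dyadic decomposition.}
Let $m_j=2^j$ and $I=\lceil\log_2N\rceil$. Choose a smooth $\varphi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\varphi(t/m_j)=1$ for $t>0$. For $0\le j\le I$, define
\[
  \Delta_j(t)=\varphi(t/m_j)\{P_1(t)-P_0(t)\},\qquad
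  d_j=\delta\,(1+|\log(m_j/m_\star)|)\lesssim c_1 .
\]
Then $\sum_j\Delta_j=P_1-P_0$ on $[1,N]$. Moreover $|\Delta_j|\lesssim d_jP_1$, and the $k$th derivative of $\Delta_j$ is $O(d_jm_j^{\alpha-k})$ for $0\le k\le6$.

Put $\zeta_j(\omega)=-\frac2\pi\int_0^\infty\Delta_j(t)\cos\omega t\ud t$. Since $\Delta_j(0)=0$, Fourier inversion gives
\[
  \Delta_j(t)=\int_0^\infty(1-\cos\omega t)\,\zeta_j(\omega)\ud\omega .
\]
Integration by parts gives $|\zeta_j(\omega)|\lesssim d_jm_j^{1+\alpha}(1+m_j\omega)^{-6}$. Also $f_0/f_1\lesssim1+m_j\omega$, because $\delta\log N\le1$. Therefore
\begin{equation}\label{eq:zeta}
  |\zeta_j(\omega)|\lesssim d_j\,a(m_j\omega)\min\{f_0(\omega),f_1(\omega)\},
  \qquad a(x)=\min\{x^{1+\alpha},x^{-2}\}.
\end{equation}
For $\mathcal S\subset\{0,\ldots,I\}$, write $\zeta_{\mathcal S}=\sum_{j\in\mathcal S}\zeta_j$. As $\sum_ja(m_j\omega)\lesssim1$, we have
\begin{equation}\label{eq:zetasum}
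  |\zeta_{\mathcal S}|\lesssim c_1\min\{f_0,f_1\}.
\end{equation}

\paragraph{Step 2: Three ways of hiding a piece.}
Let $\tau=b+\sigma$ and $\kappa=\min\{\beta_1,\gamma_1\}$. We claim that
\begin{equation}\label{eq:vshape}
  \tau(m)\gtrsim\eps\,\max\{m/m_\star,\ m_\star/m\}^{\kappa},\qquad1\le m\le2N .
\end{equation}
Indeed, $\tau$ is a sum of increasing and decreasing powers, with exponents at least $\kappa$ in absolute value. If $m_\star<N$, then $\tau'(m_\star)\ge0$. The increasing terms then sum to $\gtrsim\eps$ at $m_\star$, which gives \eqref{eq:vshape} for $m\ge m_\star$. If $m_\star=N$, that range is $[N,2N]$ and the claim is immediate. For $m<m_\star$ we use $\tau'(m_\star)\le0$ and the decreasing terms. It follows that $\sum_{j=0}^Id_j/\tau(m_j)\lesssim c_1$.

Let $b_1$ and $b_2$ be the two terms of $b$, and define
\[
  J^{(1)}(m)=(m/\tmin)^{2\beta_1},\qquad J^{(2)}(m)=(\tmax/m)^{2\gamma_1}.
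\]
By convention, $J^{(1)}=\infty$ if $\beta\ge\alpha$ or $\tmin=0$, and $J^{(2)}=\infty$ if $\tmax=\infty$. For $i\in\mathbb Z$, set $J_i=\lceil\min\{J^{(1)}(m_i),J^{(2)}(m_i)\}\rceil$. Then
\[
  \tau(m_j)\lesssim\max\big\{b(m_j),\ (MJ_j)^{-1/2},\ (m_j/MN)^{1/2}\big\}.
\]
To see this, consider the $l$th term of $\sigma(m_j)$ for $l=1,2$. It is $\lesssim(MJ_j)^{-1/2}$ if $1\le J^{(l)}(m_j)<\infty$, and it is at most $b(m_j)$ otherwise.

Partition $\{0,\ldots,I\}$ into $\cB$, $\cA$ and $\cL$, according to whether the first, second or third entry attains this maximum. We obtain
\begin{equation}\label{eq:budget}
  \sum_{j\in\cB}\frac{d_j}{b(m_j)}+\sum_{j\in\cA}d_j(MJ_j)^{1/2}
  +\sum_{j\in\cL}d_j\Big(\frac{MN}{m_j}\Big)^{1/2}\lesssim c_1 .
\end{equation}
The pieces in $\cB$ will be absorbed by the tolerance, those in $\cA$ carried by sinusoids, and those in $\cL$ masked by sampling error. If both $J^{(l)}$ are infinite, then $\cA$ is empty. In that case we take $\theta=0$ and omit everything below that concerns atoms.

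\paragraph{Step 3: The two measures.}
For $-I<i\le I$, let $B_i=[1/m_i,2/m_i]$, and let $\Omega=[2^{-I},2^I]$ be the union of these bands. Let $\nu_i$ and $\nu$ be the restrictions of $f_0$ to $B_i$ and $\Omega$. Put $u=\zeta_\cA/f_0$. By \eqref{eq:zetasum}, $|u|\le\theta/2$ once $c_1$ is small enough.

Fix an integer $r\ge\alpha+\gamma+2$. Apply Lemma~\ref{lem:sparse} to each $\nu_i$, in the variable $x=m_i\omega$ and after normalization, with $J=J_i$ and $g=u/\theta$. The mass of $\nu_i$ is of order $m_i^\alpha$. We obtain a positive measure $\nu_i'$ on $B_i$ with $O(J_i)$ atoms such that
\begin{equation}\label{eq:banderr}
  \left|\int h(\omega)(1-\cos\omega t)\ud(\nu_i'-\nu_i)\right|
  \lesssim m_i^\alpha J_i^{-1/2}\,\psi\Big(\frac t{m_iJ_i}\Big),\qquad h\in\{1,u/\theta\}.
\end{equation}
With $\nu'=\sum_i\nu_i'$, define
\begin{equation}\label{eq:mu}
  \mu_0=f_0+\theta\,(\nu'-\nu),\qquad
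  \mu_1=f_1-\zeta_\cB+(\theta+u)(\nu'-\nu).
\end{equation}
Their atomic parts are $\theta\nu'$ and $(\theta+u)\nu'$. Their densities are
\[
  w_0=(1-\theta1_\Omega)f_0,\qquad w_1=f_1-\zeta_\cB-(\theta+u)f_01_\Omega .
\]
On $\Omega$ we have $f_0\asymp f_1$. By \eqref{eq:zetasum}, $w_0\ge f_0/2$ and $w_1\ge f_1/2$ for small $\theta$ and $c_1$. Hence $\mu_0$ and $\mu_1$ are positive measures.

\paragraph{Step 4: The tolerance is respected.}
Fix $l\in\{1,2\}$ with $J^{(l)}$ finite, and consider the bands in which $J^{(l)}$ attains the minimum defining $J_i$. Put $K_i=m_i\max\{1,J^{(l)}(m_i)\}$, which is within a factor $2$ of $m_iJ_i$. Then
\[
  m_i^\alpha J_i^{-1/2}\le K_i^\alpha\,b_l(K_i).
\]
Indeed, if $J^{(l)}(m_i)\ge1$, the right side equals $m_i^\alpha J^{(l)}(m_i)^{-1/2}$ by the definition of $\beta_1$ or $\gamma_1$. Otherwise $K_i=m_i$ and $b_l(m_i)>1$.

Since $K_i\ge1/N$, we have $K_i^\alpha\lesssim P_\iota(K_i)$ for both $\iota=0$ and $\iota=1$. The sequence $K_i$ increases with ratio at least $2^{1-2\gamma_1}>1$. The function $P_\iota b_l$ is a multiple of $t^p$, where $p\le r-1$, and $p\ge\alpha-\beta>0$ for $l=1$, while $p\ge\alpha+\gamma$ for $l=2$. Summing separately over $K_i\le t$ and $K_i>t$ gives
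\[
  \sum_iP_\iota(K_i)\,b_l(K_i)\,\psi(t/K_i)\lesssim P_\iota(t)\,b_l(t).
\]
The errors \eqref{eq:banderr} therefore sum to $O(P_\iota(t)b(t))$. Also $|\sum_{j\in\cB}\Delta_j|\lesssim c_1bP_1$, by \eqref{eq:budget} and the supports of the $\Delta_j$. Consequently $|V_{\mu_\iota}-P_\iota|\lesssim(\theta+c_1)bP_\iota$. We now fix $\theta$, and take $c_1$ small, so that
\begin{equation}\label{eq:member}
  |V_{\mu_\iota}(t)-P_\iota(t)|\le\tfrac12\,b(t)P_\iota(t),\qquad t>0,\quad\iota=0,1 .
\end{equation}

\paragraph{Step 5: The two laws are close.}
Under each $\mu_\iota$, the process is the sum of a component with density $w_\iota$ and an independent finite sum of sinusoids. The divergence can only increase if we observe the first component at times $1,\ldots,N$, together with the coefficients of all the sinusoids.

At an atom $\omega$, the two coefficients have variance ratio $1+u(\omega)/\theta\in[\frac12,\frac32]$ between the hypotheses. The coefficients thus contribute a divergence $\lesssim\theta^{-2}\sum_iJ_i\sup_{B_i}u^2$. When $J^{(1)}$ is finite, $2\beta_1<2\alpha$, and in all cases $2\gamma_1<1$. Hence
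\[
  J_i\lesssim J_j\max\{2^{2\alpha(i-j)},2^{j-i}\},\qquad\text{so that}\qquad
  \sum_iJ_i\,a(2^{j-i})^2\lesssim J_j .
\]
By \eqref{eq:zeta}, Minkowski's inequality and \eqref{eq:budget},
\[
  \Big(\sum_iJ_i\sup_{B_i}u^2\Big)^{1/2}\lesssim\sum_{j\in\cA}d_jJ_j^{1/2}\lesssim c_1M^{-1/2}.
\]

We turn to the first component. Its law at times $1,\ldots,N$ depends only on its MSD at lags $1,\ldots,N$. At these lags, $f_1$ and $f_0+\zeta_\cA+\zeta_\cB+\zeta_\cL$ give the same MSD. We may therefore replace $w_1$ by $(1+q)w_0$, where
\[
  q=(\zeta_\cL+\zeta_\cA1_{\Omega^c})/w_0,\qquad |q|\lesssim c_1 .
\]
By \eqref{eq:zeta} and $m_j<2N$, we have $\|\zeta_j/w_0\|_N\lesssim d_j(N/m_j)^{1/2}$. Since $\Omega^c\subset(0,1/N]\cup[N,\infty)$ and $m_j\ge1$, we also have $\|\zeta_j1_{\Omega^c}/w_0\|_N\lesssim d_j\le d_jJ_j^{1/2}$. Thus $\|q\|_N\lesssim c_1M^{-1/2}$ by \eqref{eq:budget}. By Lemma~\ref{lem:kl}, this component contributes a divergence $\lesssim c_1^2/M$.

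\paragraph{Conclusion.}
The divergence for $M$ trajectories is at most a constant times $c_1^2(1+\theta^{-2})$, where the term $\theta^{-2}$ is absent if there are no atoms. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. Under one of the two laws, any estimator then errs by at least half the separation of the parameters with probability at least $3/8$ \citep[Theorem 2.2]{tsybakov09}.

By \eqref{eq:member}, both laws belong to the classes defining the risks. The choice $(\delta_0,\delta_1)=(0,\delta)$ separates the exponents by $\delta$, and the values of $\log D$ by $\delta\log m_\star$. The choice $(\delta,0)$ keeps $\alpha$ fixed and separates the values of $\log D$ by $\delta$. These separations are all at most $1$, so the truncation of the loss has no effect. The three lower bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:ma}}\label{app:ma}

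Fix $\iota\in\{0,1\}$, and let $\alpha'$ be the exponent of $P_\iota$. We approximate the process of \eqref{eq:mu} by moving averages of the fBM with MSD $P_\iota$.

Fold the frequencies onto $[0,\pi]$ by the map $\omega\mapsto\operatorname{dist}(\omega,2\pi\mathbb Z)$, and discard any atom at $0$. This does not change the MSD at integer lags. The image of $f_\iota$ is a smooth positive density $F\asymp\omega^{-1-\alpha'}$ on $(0,\pi]$. The signed measure $\mu_\iota-f_\iota$ has finite total variation. The image of $\mu_\iota$ therefore consists of finitely many atoms and a density $(1+\xi)F$, where $\xi\ge-1$ and $\xi F$ is integrable.

Approximate $\xi$ in $L^1(F\ud\omega)$ by smooth functions that exceed $-1$ and are compactly supported in $(0,\pi)$. Replace each atom by a narrow smooth bump in $(0,\pi)$ with the same mass. This gives smooth, even, positive functions $g_k$ on the circle, equal to $1$ near $0$, such that
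\[
  V_{g_kF}(t)-V_{\mu_\iota}(t)
\]
is bounded uniformly in $k$ and integer $t$, and tends to zero for each such $t$.

Next, approximate $g_k$ in $C^2$ by a positive even trigonometric polynomial $\tilde g_k$ with $\tilde g_k(0)=1$. We can arrange that $|\tilde g_k-g_k|\le\omega^2/k$ on $[0,\pi]$. Since $\omega^2F$ is integrable, the same two properties hold for $V_{\tilde g_kF}$. By the Fej\'er--Riesz theorem, $\tilde g_k(\omega)=|\rho(e^{i\omega})|^2$ for a real polynomial $\rho$ with $\rho(1)=1$ and no zeros in the closed unit disk. The moving average of the fBM with these coefficients has MSD $V_{\tilde g_kF}$.

Because $\beta<\alpha$, the function $b(t)P_\iota(t)$ is positive and tends to infinity. For large $k$ we thus have $|V_{\tilde g_kF}-V_{\mu_\iota}|\le\frac12bP_\iota$ at all positive integers. By \eqref{eq:member}, the moving average satisfies \eqref{eq:class}. The covariance matrix of its $N$ displacements converges to the nonsingular one under $\mu_\iota$, so the laws of the data converge in total variation. The conclusion of Appendix~\ref{app:lower} then applies, with $1/4$ replaced by $1/2$ and $3/8$ by $1/4$. \qed

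\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

\subsection{Self-Normalization}

We first show that $E[\hat S(m)^2]\asymp\var Q(m)$, with absolute constants. For one trajectory, the periodogram $\mathcal I(\omega)=n^{-1}|\sum_tZ_te^{it\omega}|^2$ has Fourier coefficients $\hat\Gamma(k)$. Gaussianity gives $(E\mathcal I)^2\le E[\mathcal I^2]\le3(E\mathcal I)^2$. By Parseval's identity,
\[
  E[\hat S(m)^2]\asymp\frac1{Mn}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)^2\Gamma(k)^2,
  \quad\text{while}\quad
  \var Q(m)=\frac2{Mn}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\Gamma(k)^2 .
\]
One inequality is immediate. The other is \eqref{eq:block} with $K'=\lceil n/2\rceil$.

We use three standard facts about a nonzero polynomial $p$ of degree at most $d$ in Gaussian variables. First, $\|p\|_2\le C_d\|p\|_1$. Second, $P(|p|>x\|p\|_2)\le C_d\exp(-c_dx^{2/d})$ \citep[Chapters 5--6]{janson97}. Third, $P(|p|\le x\|p\|_2)\le C_dx^{1/d}$ \citep[Theorem 8]{carbery01}. Apply these to $Q-EQ$, of degree $2$, and to $\hat S^2$, of degree $4$. At every lag and for all $x\ge1$, with absolute constants,
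\begin{align}
  P\big(|Q-EQ|>x\sd(Q)\big)+P\big(\hat S>x\sd(Q)\big)&\le Ce^{-cx},\label{eq:tail}\\
  P\big(|Q-EQ|>x\hat S\big)&\le Cx^{-1/4}.\label{eq:selfnorm}
\end{align}
For \eqref{eq:selfnorm}, note that the event requires $|Q-EQ|>x^{1/2}\sd(Q)$ or $\hat S<x^{-1/2}\sd(Q)$. Both bounds are trivial if $\sd(Q)=0$.

\subsection{Error at the Selected Lag}

Recall that $\sigma=v+s$, as in Appendix~\ref{app:cor}. Let $m_b$ be the smallest $m\in\cG$ with $b(m)\le s(m)$, or $\max\cG$ if there is none. Let $m_v$ be the smallest $m\in\cG$ with $v(m)\le s(m)$.

Since $T^{-\beta}\le\eps\le1/\log N$, we have $T\to\infty$ as $N\to\infty$. The functions $v$ and $s$ cross at $m=NT^{-2\beta_1/(2\beta_1+1)}$, where $s\lesssim\eps$. So $m_v$ exists for large $N$. The crossing of $b$ and $s$ also has $s\lesssim\eps$, so it can lie beyond $\cG$ only when $\max\cG\asymp N$. By \eqref{eq:twomin},
\begin{equation}\label{eq:oracle}
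  b(m_b)+s(m_b)\lesssim\eps_1,\qquad s(m_v)\lesssim\eps_1+\eps_2 .
\end{equation}
In particular, Lemma~\ref{lem:moments} applies at $m$ and $2m$ for all $m\in\cG$ with $m\ge m_b$. Its constants depend only on $\alpha_+$.

\paragraph{The lag $\bar m=\max\{m_b,m_v\}$ is accepted.}
Let $m=2^k\bar m\in\cG$. At both $m$ and $2m$, Lemma~\ref{lem:moments} gives $\sd(Q)/EQ\le Cs(m)$ with $C=C(\alpha_+)$. By \eqref{eq:tail}, outside an event of probability at most $C\sum_k(e+k)^{-cA}\le\eta/2$, we have
\[
  |Q/EQ-1|\le\lambda_ks(m)/20,\qquad \hat S/EQ\le\lambda_ks(m)/20
\]
at both lags and for all such $k$. By the definition of $\cG$, $\lambda_ks(m)\to0$ uniformly as $N\to\infty$. The first condition of \eqref{eq:accept} follows. It also follows that $\hat\alpha(m)$ is within $\lambda_ks(m)/4$ of $\log_2\{EQ(2m)/EQ(m)\}$.

If $\bar m=\max\cG$, the second condition of \eqref{eq:accept} is trivial. Otherwise $b(m)\le s(m)$ for all these $m$, and \eqref{eq:bias} gives $|\hat\alpha(m)-\alpha|\le\lambda_ks(m)/2$ once $A$ is large. The second condition then follows from the triangle inequality. Hence $\hat m$ is an accepted lag and $\hat m\le\bar m$.

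\paragraph{The error bound.}
By \eqref{eq:selfnorm}, we can choose $x=x(\eta)$ so that, with probability at least $1-\eta/2$,
\begin{align*}
  |Q-EQ|&\le x\hat S&&\text{at }m_b\text{ and }2m_b,\\
  |Q-EQ|&\le x2^{k/2}\hat S&&\text{at }2^{-k}m_v\text{ and }2^{1-k}m_v,\ \text{for all }k\ge0\text{ with }2^{-k}m_v\in\cG .
\end{align*}
We work on the intersection of the two events. Implicit constants may now depend on $A$ and $\eta$.

Suppose first that $\hat m>m_b$. Then $\hat m=2^{-k}m_v$ for some $k\ge0$. At $\hat m$ and $2\hat m$, acceptance gives
\[
  |EQ/Q-1|\le x2^{k/2}\hat v(\hat m)\le x2^{k/2}A\,s(\hat m)=xA\,s(m_v)\lesssim\eps_1+\eps_2 .
\]
The relative bias \eqref{eq:bias} at these lags is $\lesssim b(m_b)\lesssim\eps_1$. Both claims of the theorem follow from \eqref{eq:est}.

Suppose now that $\hat m\le m_b$, and put $\bar\eps=\eps_1\log\log N$. Acceptance and \eqref{eq:oracle} give $\hat v(m_b)\lesssim\bar\eps$. Together with \eqref{eq:bias}, this shows that $|\log(Q/\bar Q)|\lesssim\bar\eps$ at $m_b$ and $2m_b$. Thus $|\hat\alpha(m_b)-\alpha|\lesssim\bar\eps$.

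By the second condition of \eqref{eq:accept}, every $\hat\alpha(m)$ with $m\in\cG$ and $\hat m\le m\le m_b$ is within $O(\bar\eps)$ of $\hat\alpha(\hat m)$. All these estimates, including $\hat\alpha(\hat m)$, are therefore within $O(\bar\eps)$ of $\alpha$. Finally,
\[
  \log_2\frac{Q(\hat m)}{\bar Q(\hat m)}=\log_2\frac{Q(m_b)}{\bar Q(m_b)}
  -\sum_{m\in\cG,\ \hat m\le m<m_b}\{\hat\alpha(m)-\alpha\}=O(\bar\eps\log N).
\]
Substituting into \eqref{eq:est} gives $|\log(\hat D(\hat m)/D)|\lesssim\bar\eps\log N$. \qed

\end{document}
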